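\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uad}{U_{ad}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Bounded and Unbounded Optimal States in Parabolic Control Problems with a Pointwise-Integral Constraint and No Tikhonov Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parabolic tracking problems are considered under the constraint $\|u(t)\|_{M(\Omega)}\le\gamma$, with control and observation on the whole domain and with no control cost. We ask whether the optimal states are bounded. For linear equations with a symmetric elliptic operator $A$ they are, in every dimension, if the initial state is bounded and the target $y_d\in L^2(0,T;H^1(\Omega))$ is bounded together with $\partial_ty_d+Ay_d$. The bound is independent of $\gamma$ and $T$. It comes from a maximum principle for $|\partial_t\varphi|+|A\varphi|$, where $\varphi$ is the adjoint state.

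For the semilinear heat equation in the plane with smooth data, the answer depends on the sign of $1-a''(y)\varphi$, where $a$ is the nonlinearity. Under polynomial growth conditions, the state is bounded near a time $t_0$ with $\varphi(t_0)\ne0$ if this coefficient is uniformly positive near the maximum points of $|\varphi(t_0)|$. Suppose instead that, for the uncontrolled system, it is negative at a unique and nondegenerate maximum point of $|\varphi(0)|$. Then, under at most exponential growth and for all small $\gamma$, every optimal state is unbounded as $t\searrow0$. For the Schl\"ogl equation on a disc, with zero initial state, constant target and small $\gamma$, an explicit threshold separates the two cases.
\end{abstract}

\section{Introduction}\label{S1}

This paper is concerned with the regularity of the solutions of
\[
\text{(P)}\qquad\min_{u\in\uad}J(u):=\frac12\int_Q(y_u-y_d)^2\dd x\dd t,
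\]
where $\uad$ consists of the weakly$^*$ measurable functions $u:(0,T)\to M(\Omega)=C_0(\Omega)^*$ with
\[
\|u(t)\|_{M(\Omega)}\le\gamma\quad\text{for a.a. }t\in(0,T),
\]
and $y_u$ solves
\begin{equation}\label{E1.1}
\left\{\begin{array}{l}
\partial_ty+Ay+a(y)=u\ \text{ in }Q=\Omega\times(0,T),\\
y=0\ \text{ on }\Sigma=\Gamma\times(0,T),\quad y(0)=y_0\ \text{ in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^n$ is a bounded domain with Lipschitz boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in L^\infty(\Omega)$.

Casas and Kunisch \cite{CK22} analyzed this constraint with the term $\frac\kappa2\|u\|^2_{L^2(Q)}$ added to the cost. Their theory rests on an $L^\infty$ bound for the optimal state, which makes a truncation of the nonlinearity inactive. They point out in \cite[Remark 4.1]{CK22} that their proof of this bound needs $\kappa>0$. For $\kappa=0$, moving point sources are admissible, and they can produce unbounded states when $n\ge2$. The question is whether optimality alone restores the bound.

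For elliptic equations with the total variation of the control in the cost, it does. A bounded target gives a bounded optimal state. This is due to Pieper and Vexler \cite{PV} for linear equations and to Casas and Kunisch \cite{CK14} for subcritical nonlinearities. Ponce and Wilmet \cite{PW} obtained it for every continuous nondecreasing $a$ with $a(0)=0$, using that truncation of the state does not increase the mass of the control. This argument is not available for (P). Heat stored above the truncation level is released later, so the control that generates the truncated state may violate the constraint at later times.

Our first result, Theorem \ref{T3.2}, replaces truncation by a maximum principle. For $a=0$, any $n$, and $y_d\in L^2(0,T;H^1(\Omega))$, the optimal state and its adjoint state satisfy
\[
|\bar y-y_d|\le|\partial_t\bar\varphi|+|A\bar\varphi|\le\|y_0\|_\infty+2\|y_d\|_\infty+\|\partial_ty_d+Ay_d\|_\infty\,A^{-1}1,
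\]
provided the three norms are finite.

One might expect the elliptic and the linear results to extend to every reasonable nonlinearity. Our main conclusion is that they do not. Let $n=2$ and $A=-\Delta$, let the data be smooth, and let $a'$ be bounded below. We call $1-a''(y)\varphi$ the \emph{Legendre coefficient}. It multiplies the square of the linearized state in $J''$. We prove two complementary statements for all controls that satisfy the first order conditions.

Theorem \ref{T4.1} holds for every $\gamma$ and for a class of nonlinearities that contains $\sin y$ and all polynomials of odd degree with positive leading coefficient. If $\bar\varphi(t_0)\neq0$ and the Legendre coefficient is uniformly positive near the maximum points of $|\bar\varphi(t_0)|$, then $\bar y$ belongs to $L^\infty\cap H^1$ near the time $t_0$.

Theorem \ref{T5.1} allows exponential growth. Assume that the modulus of the adjoint state of the zero control has, at time $0$, a unique and nondegenerate maximum point, and that the Legendre coefficient is negative there. Then, for all small $\gamma$, the support of $\bar u(t)$ shrinks to an interior point faster than $\sqrt t$, and $\|\bar y(t)\|_\infty\to\infty$ as $t\searrow0$. This occurs even with zero initial state, a constant target and a monotone cubic nonlinearity. In particular, the state bound of \cite{CK22} cannot be made uniform in $\kappa$.

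For semilinear equations we leave open the dimension $n=3$, the times at which $\bar\varphi(t)$ vanishes identically (including $t=T$), and the case of a degenerate Legendre coefficient.

Parabolic problems with measure valued controls were studied in \cite{CCK,CK16,KPV}, and the present constraint was used for the Navier--Stokes system in \cite{CK21}. Boundedness of optimal controls in the presence of a Tikhonov term is proved in \cite{CK22,CW}. The recent work \cite{CJ} treats $\kappa=0$ under constraints for which all admissible states are bounded. We know of no earlier result on the boundedness of the optimal states of (P) for $n\ge2$.

The adjoint state solves a fourth order obstacle problem, and several ideas are borrowed from that subject. Difference quotients were used there by Frehse \cite{Fr}. The use of the sign of the Laplacian on the contact set, followed by a bound for a potential from its values on the support, goes back to Caffarelli and Friedman \cite{CF}; see also \cite{PV}. A Hessian that gains a fixed amount at each dyadic scale appears in the unstable obstacle problem \cite{ASW}. The additional difficulty in (P) is that the obstacle $\|\bar\varphi(t)\|_\infty$ is unknown, and no bound on its time derivative is available in advance.

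Section \ref{S2} collects the facts about the state equation and the first order conditions. The linear case is treated in Section \ref{S3}. Sections \ref{S4} and \ref{S5} contain the two semilinear theorems. The last section applies them to the limit $\kappa\to0$ and to the Schl\"ogl equation.

\section{The state equation and first order optimality conditions}\label{S2}

Let $S(t)$ be the semigroup generated by $-A$ with Dirichlet conditions. It is positive, self-adjoint on $L^2(\Omega)$, and contractive and strongly continuous on $C_0(\Omega)$ and on $L^q(\Omega)$, $q<\infty$. For $t>0$ it maps $M(\Omega)$ into $C_0(\Omega)$. These facts follow from \cite[Chapter III]{LSU}. We put $(Gu)(t)=\int_0^tS(t-s)u(s)\dd s$ and understand \eqref{E1.1} as
\[
y=S(\cdot)y_0+G(u-a(y)).
\]
All spatial pairings are denoted by $\langle\cdot,\cdot\rangle$.

Except in Section \ref{S3}, we assume that, for some $\Lambda,\beta>0$,
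\begin{align}
&n=2,\quad\Gamma\in C^2,\quad A=-\Delta,\quad y_0\in C^2(\bar\Omega)\cap C_0(\Omega),\quad y_d\in C^1(\bar Q),\label{E2.1}\\
&a\in C^3(\R),\quad a'\ge-\Lambda,\quad|a'''(s)|\le Ce^{\beta|s|},\quad 0<200\beta\gamma\le1.\label{E2.2}
\end{align}
If $a'''$ grows polynomially, then $\beta$ can be taken arbitrarily small and $\gamma$ is not restricted.

We use the $W^{2,1}_q$ estimates and the interior Schauder estimates for the heat equation \cite[Chapter IV]{LSU}. Functions in $W_8^{2,1}$ are Lipschitz for the parabolic distance $\max\{|x-x'|,|t-t'|^{1/2}\}$. The state and the adjoint state of the zero control are denoted by $y^0$ and $\varphi^0$. Both belong to $W^{2,1}_8(Q)$.

Let $K_\sigma(x)=(4\pi\sigma)^{-1}e^{-|x|^2/4\sigma}$. Let $\mu(s)$, $s\in\R$, be nonnegative measures on $\Omega$ of mass at most $\gamma$ that vanish for $s\notin(0,T)$. The \emph{potential} of $\mu$ and its truncations are the functions on $\R^2\times\R$ given by
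\[
v(t)=\int_0^\infty K_\sigma*\mu(t-\sigma)\dd\sigma,\qquad v_\rho(t)=\int_{\rho^2}^\infty K_\sigma*\mu(t-\sigma)\dd\sigma.
\]

\begin{lemma}\label{L2.1}
For $1\le q<\infty$ and $\rho,t>0$ we have
\begin{align}
&\|v(t)-v_\rho(t)\|_{L^q(\R^2)}\le\gamma q\rho^{2/q},\qquad\|v(t)\|_{L^q(\R^2)}\le\gamma qt^{1/q},\label{E2.3}\\
&\rho|\nabla v_\rho|+\rho^2|\partial_tv_\rho|\le C\gamma,\qquad\int_{\R^2}(e^{32\beta v(t)}-1)\dd x\le t.\label{E2.4}
\end{align}
\end{lemma}

\begin{proof}
The first three estimates follow by integrating the bounds $\|K_\sigma\|_{L^q}\le\sigma^{-1+1/q}$, $|\nabla K_\sigma|\le C\sigma^{-3/2}$ and $|\partial_\sigma K_\sigma|\le C\sigma^{-2}$. By \eqref{E2.3} and the exponential series, the last integral is at most $t\sum_{q\ge1}(32e\beta\gamma)^q\le t$.
\end{proof}

\begin{theorem}\label{T2.2}
For every $u\in\uad$, equation \eqref{E1.1} has a unique solution with $a(y_u)\in L^2(Q)$. It belongs to $C^{1/2}([0,T];L^2(\Omega))$. If $v$ is the potential of $|u|$, then
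\begin{equation}\label{E2.5}
|y_u-y^0|\le v+C\gamma,\qquad\|e^{\beta|y_u|}\|_{L^\infty(0,T;L^{32}(\Omega))}\le C,
\end{equation}
with $C$ independent of $u$ and $\gamma$. If $u\ge0$ on $(0,t)$, then $y_u\ge y^0$ on $(0,t)$. Weak$^*$ convergence in $\uad$ implies convergence of the states in $L^q(Q)$ for all $q<\infty$. Consequently, {\rm(P)} has a solution, and its value is the infimum of $J$ over $\uad\cap L^\infty(Q)$.
\end{theorem}

\begin{proof}
For bounded $u$ there is a bounded solution \cite[Theorem 2.1]{CK22}. The difference $z=y_u-y^0$ solves $\partial_tz-\Delta z+cz=u$ with $c\ge-\Lambda$. The comparison principle gives the assertion on the sign, and also
\[
|z(t)|\le\int_0^te^{\Lambda\sigma}K_\sigma*|u(t-\sigma)|\dd\sigma\le v(t)+\gamma\int_0^T\frac{e^{\Lambda\sigma}-1}{4\pi\sigma}\dd\sigma.
\]
With \eqref{E2.4} this proves \eqref{E2.5} for bounded controls.

If $u_k\stackrel{*}{\rightharpoonup}u$ in $\uad$, then $Gu_k\to Gu$ in $L^q(Q)$. Indeed, the part of the integral with $t-s<\varepsilon$ is uniformly small by \eqref{E2.3}, and the rest converges pointwise and boundedly.

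Given $u\in\uad$, take $u_k=S(1/k)u$. By \eqref{E2.5}, $y_{u_k}-Gu_k$ is bounded in $W^{2,1}_8(Q)$. Along a subsequence, $y_{u_k}\to y$ in every $L^q(Q)$, and $a(y_{u_k})\to a(y)$ in $L^8(Q)$ by Vitali's theorem. Thus $y$ is a solution. It satisfies \eqref{E2.5} because $|u_k|\le K_{1/k}*|u|$.

The difference of two solutions lies in $W^{2,1}_2(Q)$, so the energy estimate gives uniqueness. The same compactness argument then gives the continuity of $u\mapsto y_u$. Finally, the H\"older continuity in time follows from
\[
\|(S(\tau)-I)S(\sigma)\|_{M\to L^2}\le C\sigma^{-1/2}\min\{1,\tau/\sigma\}.\qedhere
\]
\end{proof}

For $\bar u\in\uad$ with state $\bar y$, the adjoint state $\bar\varphi\in W^{2,1}_8(Q)$ is defined by
\begin{equation}\label{E2.6}
-\partial_t\bar\varphi+A\bar\varphi+a'(\bar y)\bar\varphi=\bar y-y_d\ \text{ in }Q,\quad\bar\varphi=0\ \text{ on }\Sigma,\quad\bar\varphi(T)=0.
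\end{equation}
From \eqref{E2.3}, \eqref{E2.5} and H\"older's inequality we get
\begin{equation}\label{E2.7}
\|a(\bar y)-a(y^0)\|_{L^8(Q)}+\|a'(\bar y)-a'(y^0)\|_{L^8(Q)}+\|\bar\varphi-\varphi^0\|_{W^{2,1}_8(Q)}\le C\gamma.
\end{equation}
We call $\bar u$ \emph{stationary} if
\begin{equation}\label{E2.8}
\langle\bar u(t),\bar\varphi(t)\rangle=-\gamma\|\bar\varphi(t)\|_\infty\quad\text{for a.a. }t\in(0,T).
\end{equation}

\begin{theorem}\label{T2.3}
Every local minimizer of {\rm(P)} for the norm $\operatorname{ess\,sup}_t\|u(t)\|_{M(\Omega)}$ is stationary. In particular, every solution is stationary.
\end{theorem}

\begin{proof}
Let $u\in\uad$ and let $y_\vartheta$ be the state of $u_\vartheta=\bar u+\vartheta(u-\bar u)$. Let $\varphi_\vartheta$ solve \eqref{E2.6} with the coefficient $\int_0^1a'(\bar y+s(y_\vartheta-\bar y))\dd s$ and the right hand side $\frac12(y_\vartheta+\bar y)-y_d$. By duality,
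\[
J(u_\vartheta)-J(\bar u)=\vartheta\int_0^T\langle u-\bar u,\varphi_\vartheta\rangle\dd t.
\]
By Theorem \ref{T2.2}, the functions $\varphi_\vartheta$ are bounded in $W^{2,1}_8(Q)$ and converge uniformly to $\bar\varphi$ as $\vartheta\searrow0$. Hence $\bar u$ minimizes $\int_0^T\langle u,\bar\varphi\rangle\dd t$ over $\uad$, which is the ball of radius $\gamma$ in $L^1(0,T;C_0(\Omega))^*$. This is \eqref{E2.8}.
\end{proof}

For a stationary control it is convenient to write
\[
p=-\bar\varphi,\qquad m(t)=\|p(t)\|_\infty,\qquad Z(t)=\{x\in\Omega:|p(x,t)|=m(t)\}.
\]
Then
\begin{equation}\label{E2.9}
\partial_tp+\Delta p=g:=\bar y+a'(\bar y)p-y_d.
\end{equation}
For almost every $t$ with $m(t)>0$, condition \eqref{E2.8} says that $\bar u(t)$ has total variation $\gamma$ and that $\bar u^\pm(t)$ is supported in $\{p(t)=\pm m(t)\}$. All our assumptions are invariant under changing the signs of $u,y,\varphi,y_0,y_d$ and replacing $a(s)$ by $-a(-s)$. We refer to this as the sign symmetry.

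\begin{lemma}\label{L2.4}
Suppose that $\bar u(t)$ is supported in a fixed compact set $F\subset\Omega$ for a.a. $t\in(t_1,t_2)$. Let $v^\pm$ be the potentials of $\bar u^\pm\chi_{(t_1,t_2)}$. Then $\hat y=\bar y-v^++v^-$ belongs to $W^{2,1}_8(\Omega\times(t_1',t_2))$ for every $t_1'>t_1$. If $t_1=0$, then
\[
\|\hat y-y^0\|_{W^{2,1}_8(\Omega\times(0,t_2))}\le C_F\gamma.
\]
\end{lemma}

\begin{proof}
Away from $F$, the potentials are smooth in $(x,t)$, with derivatives of size $O(\gamma)$. They vanish for $t\le t_1$. The function $G(\bar u\chi_{(t_1,t_2)})-v^++v^-$ solves the homogeneous heat equation with boundary values $v^--v^+$, so it is $O(\gamma)$ in $W^{2,1}_8$. The remaining part of $\hat y$ is
\[
S(t-t_1)\bar y(t_1)-\int_{t_1}^tS(t-s)a(\bar y(s))\dd s.
\]
To this part we apply the $W^{2,1}_8$ estimates, together with \eqref{E2.7} if $t_1=0$.
\end{proof}

\section{A maximum principle for linear state equations}\label{S3}

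In this section $a=0$, the dimension is arbitrary, and $\Omega$ and $A$ are as in the introduction. The bound $\gamma$ may be any nonnegative function in $L^2(0,T)$. We assume $y_0\in L^\infty(\Omega)$ and set $J(u)=\infty$ if $y_u\notin L^2(Q)$.

The set $\uad$ is weakly$^*$ compact in $L^2(0,T;C_0(\Omega))^*$. Therefore the admissible states that lie in $L^2(Q)$ form a closed convex set, and the optimal state $\bar y$ is the projection of $y_d$ onto it. The solution of \eqref{E2.6} satisfies $\partial_t\bar\varphi,A\bar\varphi\in L^2(Q)$.

The basic observation is that $\partial_t+A$ and $\partial_t-A$ commute. As a result, the control drives a forward equation for $-\partial_t\bar\varphi+A\bar\varphi$ and a backward equation for $-\partial_t\bar\varphi-A\bar\varphi$. We exploit this first in finite dimensions. Inequalities, products and absolute values of vectors are taken componentwise.

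\begin{lemma}\label{L3.1}
Let $L$ be a square matrix with nonpositive off-diagonal entries and nonnegative row sums. Assume that $Lc>0$ for some vector $c>0$. Let $u$ and $f$ be integrable, and suppose that, a.e. in $(0,T)$,
\[
e'+Le=u-f,\qquad-\varphi'+L\varphi=e,\qquad u\,L\varphi\le0,
\]
with $\varphi(T)=0$. If a vector $b$ satisfies $b\ge|e(0)|$ and $Lb\ge|f(t)|$ a.e., then $|\varphi'|+|L\varphi|\le b$ on $[0,T]$.
\end{lemma}

\begin{proof}
After adding a small multiple of $c$ to $b$, we may assume that $b>|e(0)|$ and $Lb\ge|f|+2\eta$ with $\eta>0$. The function $w=-\varphi'-L\varphi=e-2L\varphi$ satisfies
\[
w'-Lw=u-f,\qquad w(T)=e(T),\qquad u(e-w)\le0.
\]
We have $|\varphi'|+|L\varphi|=\max\{|e|,|w|\}$, and the hypotheses are invariant under a change of sign. So it suffices to prove $\max\{e,w\}<b$.

Suppose that the maximum $\mu$ of $\max\{e_i(t),w_i(t)\}-b_i$ over all $i$ and $t$ is nonnegative, and that it is attained at $(i,t_0)$. If $e_i(t_0)=b_i+\mu$, the sign conditions on $L$ give $(Le(t_0))_i\ge(Lb)_i$. Hence $e_i'\le u_i-\eta$ a.e. near $t_0$. Likewise, $w_i(t_0)=b_i+\mu$ implies $w_i'\ge u_i+\eta$ a.e. near $t_0$.

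If $w_i(t_0)>e_i(t_0)$, then $t_0<T$ and $u_i\ge0$ near $t_0$. Thus $w_i$ increases strictly after $t_0$, which is impossible.

If $e_i(t_0)\ge w_i(t_0)$, then $t_0>0$. Moreover, $e_i>w_i$ just before $t_0$. This follows from continuity if the inequality at $t_0$ is strict, and from $(e_i-w_i)'\le-2\eta$ otherwise. Hence $u_i\le0$ just before $t_0$, and $e_i$ decreases strictly there. This is also impossible.
\end{proof}

\begin{theorem}\label{T3.2}
Let $a=0$ and $y_0\in L^\infty(\Omega)$. Let $y_d\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$ satisfy $f:=\partial_ty_d+Ay_d\in L^\infty(Q)$. Then, a.e. in $Q$,
\begin{equation}\label{E3.1}
|\bar y-y_d|\le|\partial_t\bar\varphi|+|A\bar\varphi|\le\|y_0\|_\infty+2\|y_d\|_\infty+\|f\|_\infty A^{-1}1.
\end{equation}
Here $A^{-1}1\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solves the Dirichlet problem with right hand side $1$.
\end{theorem}

\begin{proof}
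The first inequality follows from \eqref{E2.6}. In Steps I and II we consider a target of the form $y_d=S(\cdot)d_0+Gf$, with $d_0\in L^\infty(\Omega)$ and $|f(t)|\le F\in L^\infty(\Omega)$. With $e_0=y_0-d_0$, we prove
\begin{equation}\label{E3.2}
|\partial_t\bar\varphi|+|A\bar\varphi|\le\|e_0\|_\infty+A^{-1}F.
\end{equation}

\emph{Step I - Discretization.} Let $R_\varepsilon=(I+\varepsilon A)^{-1}$. Let $P_h$ be the averaging operator of a finite partition of $\Omega$ into sets of positive measure and diameter at most $h$. The operator
\[
L=\varepsilon^{-1}(I-P_hR_\varepsilon P_h)
\]
is self-adjoint on the range of $P_h$. Since $R_\varepsilon$ is positive and $R_\varepsilon1\le1$, its matrix has the sign properties required in Lemma \ref{L3.1}. Since $\|R_\varepsilon\|_{L^2\to L^2}<1$, we have $L^{-1}=\varepsilon\sum_{j\ge0}(P_hR_\varepsilon P_h)^j$. So $L^{-1}$ is positive, and we may take $c=L^{-1}1$.

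As $h\to0$, $(P_hR_\varepsilon P_h)^jP_h\zeta\to R_\varepsilon^j\zeta$. The convergence is in $L^2$ for $\zeta\in L^2(\Omega)$, and uniform for $\zeta\in C_0(\Omega)$. Moreover, $\varepsilon^{-1}(I-R_\varepsilon)$ is the Yosida approximation of $A$, and its inverse is $A^{-1}+\varepsilon I$. A diagonal argument therefore gives a sequence $(L_k,P_k)$ such that $L_k^{-1}P_kF\to A^{-1}F$ in $L^2(\Omega)$ and
\begin{equation}\label{E3.3}
e^{-tL_k}P_k\zeta\to S(t)\zeta\quad\text{uniformly for }t\in[0,T].
\end{equation}
Again, \eqref{E3.3} holds in $L^2$ for $\zeta\in L^2(\Omega)$ and in $L^\infty$ for $\zeta\in C_0(\Omega)$.

Let $u_k$ minimize $\|e\|_{L^2(Q)}$ subject to
\[
e'+L_ke=u-P_kf,\quad e(0)=P_ke_0,\quad u=P_ku,\quad\|u(t)\|_{L^1(\Omega)}\le\gamma(t).
\]
Denote its state and adjoint state by $e_k$ and $\varphi_k$. The optimality condition is $\langle u_k,\varphi_k\rangle=-\gamma\|\varphi_k\|_\infty$ a.e. in time. Thus $u_k$ is positive only where $\varphi_k(t)$ has a nonpositive minimum, and negative only where it has a nonnegative maximum. Hence $u_kL_k\varphi_k\le0$, and Lemma \ref{L3.1} yields
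\begin{equation}\label{E3.4}
|\varphi_k'|+|L_k\varphi_k|\le\|e_0\|_\infty+L_k^{-1}P_kF.
\end{equation}

\emph{Step II - Passage to the limit.} Along a subsequence, $e_k\rightharpoonup e$ in $L^2(Q)$ and $u_k\stackrel*\rightharpoonup u\in\uad$. For $\zeta\in C_c(Q)$ put $\psi_k(t)=\int_t^Te^{-(s-t)L_k}P_k\zeta(s)\dd s$. Then
\[
\int_Qe_k\zeta=\langle e_0,\psi_k(0)\rangle+\int_Q(u_k-f)\psi_k.
\]
The functions $\psi_k$ converge uniformly by \eqref{E3.3}, and we obtain $e=y_u-y_d$.

If $\tilde u\in\uad\cap L^2(Q)$, then $P_k\tilde u$ is admissible for the discrete problem. So \eqref{E3.3} gives $J(u)\le J(\tilde u)$. Let $\bar u$ be optimal and take $\tilde u=S(\delta)\bar u$. Since $G\tilde u=S(\delta)G\bar u\to G\bar u$ in $L^2(Q)$ as $\delta\to0$, the control $u$ is optimal. Therefore $e=\bar y-y_d$.

By \eqref{E3.3} and self-adjointness, $\varphi_k\rightharpoonup\bar\varphi$ in $L^2(Q)$. By \eqref{E3.4}, also $\varphi_k'\rightharpoonup\partial_t\bar\varphi$ and $L_k\varphi_k=e_k+\varphi_k'\rightharpoonup A\bar\varphi$. The left hand side of \eqref{E3.4} is convex in these quantities, and \eqref{E3.2} follows.

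\emph{Step III - General targets.} Let $0\le\zeta\in L^\infty(\Omega)$, $\zeta\ne0$, and $\psi=R_\delta\zeta$. Then $\psi>0$ in $\Omega$. Let $B$ be the bilinear form of $A$. For $0\le z\in H^1(\Omega)\cap L^\infty(\Omega)$, we test $A\psi$ with $z\min\{1,\psi/\eta\}$ and let $\eta\to0$. This gives $\langle z,A\psi\rangle\ge B(z,\psi)$. The choices $z=\|y_d\|_\infty\pm y_d(t)$ lead to
\[
|\langle y_d,A\psi\rangle-B(y_d,\psi)|\le\|y_d\|_\infty\langle AR_\delta1,\zeta\rangle.
\]
On the other hand,
\[
\langle(\partial_t+A)R_\delta y_d,\zeta\rangle=\langle f,\psi\rangle+\langle y_d,A\psi\rangle-B(y_d,\psi).
\]
Hence $R_\delta y_d$ is a target of the form considered above, with $|d_0|\le\|y_d\|_\infty$ and $F=\|f\|_\infty+\|y_d\|_\infty AR_\delta1$. As $R_\delta1\le1$, the right hand side of \eqref{E3.2} is at most that of \eqref{E3.1}.

Finally, let $\delta\to0$. The optimal states converge in $L^2(Q)$, because projections are nonexpansive. Therefore $\partial_t\bar\varphi$ and $A\bar\varphi$ converge in $L^2(Q)$ as well, and \eqref{E3.1} follows.
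\end{proof}

\begin{remark}
A minimizer $\bar u$ of $J(u)+\alpha\|u\|_{L^2(0,T;M(\Omega))}$ solves {\rm(P)} with $\gamma(t)=\|\bar u(t)\|_{M(\Omega)}$. So \eqref{E3.1} also holds, uniformly in $\alpha$, for the sparse control problem of \cite{CCK} with controls acting on all of $\Omega$.
\end{remark}

\section{Bounded states under a Legendre condition}\label{S4}

We return to \eqref{E2.1}--\eqref{E2.2}. In this section we also assume that, for some $\nu\ge0$ and $c>0$,
\begin{equation}\label{E4.1}
|a''(s)|+|a'''(s)|\le C(1+|s|)^\nu,\qquad|s|+a'(s)\ge c|s|^{\nu+1}-C\quad\forall s\in\R.
\end{equation}
This holds with $\nu=0$ for $a(y)=\sin y$. It holds with $\nu=d-2$ for polynomials of odd degree $d\ge3$ with positive leading coefficient. The number $\gamma>0$ is arbitrary.

\begin{theorem}\label{T4.1}
Assume \eqref{E2.1}, \eqref{E2.2} and \eqref{E4.1}. Let $\bar u$ be stationary, and let $t_0\in[0,T)$ satisfy $\bar\varphi(t_0)\ne0$. Suppose that, for some $\lambda>0$,
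\begin{equation}\label{E4.2}
1-a''(\bar y)\bar\varphi\ge\lambda\quad\text{a.e. in a neighborhood of }Z(t_0)\times\{t_0\}\text{ in }\bar Q.
\end{equation}
Then $t_0$ has a neighborhood $I$ in $[0,T]$ such that $\bar y\in L^\infty(\Omega\times I)\cap H^1(\Omega\times I)$ and $\bar u\in L^2(I;H^{-1}(\Omega))$. In particular, $\bar u(t)$ has no atoms for a.a. $t\in I$.
\end{theorem}

We first localize the problem. We may assume $\lambda\le1$. For $0<\delta\le1$ put $I_j=(t_0-j\delta,t_0+j\delta)\cap[0,T]$. We require $t_0+4\delta<T$, and also $4\delta<t_0$ if $t_0>0$. Since $p$ is continuous, we can choose $\delta$ and finitely many discs $B_i$, with $3B_i\Subset\Omega$, that have the following properties. The discs cover $Z(t)$ for all $t\in I_4$. On each cylinder $Q_i=3B_i\times I_4$, inequality \eqref{E4.2} holds, $|p|\ge m(t_0)/2$, and the quotient of any two values of $p$ lies in $(0,1+\lambda/2]$.

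Let $F^\pm$ be the union of the closed discs $\bar B_i$ on which $\pm p>0$. Let $O^\pm$ be the union of the corresponding discs $2B_i$. We apply Lemma \ref{L2.4} on $I_4$ and obtain
\begin{equation}\label{E4.3}
\bar y=\hat y+v^+-v^-,\qquad\hat y\in W^{2,1}_8(\Omega\times I_3).
\end{equation}
The potential $v^\pm$ is smooth away from $F^\pm$, with Gaussian decay at infinity.

The essential range $R_i$ of $\bar y$ on $Q_i$ is an interval. Otherwise, some truncation of $\bar y$ would take exactly two values on $Q_i$. It would be constant in $x$ for a.a. $t$, since $\bar y(t)\in W^{1,1}(\Omega)$ by Lemma \ref{L2.4}. It would then be constant in $t$ too, since $\bar y\in C([0,T];L^2(\Omega))$.

For $s\in R_i$, \eqref{E4.2} gives a point $X'\in\bar Q_i$ with $a''(s)p(X')\ge\lambda-1$. Consequently,
\begin{equation}\label{E4.4}
1+a''(s)p(X)\ge\lambda/2\quad\forall s\in R_i,\ \forall X\in Q_i.
\end{equation}

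\begin{lemma}\label{L4.2}
Under the assumptions of Theorem \ref{T4.1}, $\partial_t\bar y\in L^2(\Omega\times I_2)$.
\end{lemma}

\begin{proof}
For small $\tau>0$, write $Dw(t)=w(t+\tau)-w(t)$ and $\Phi=\langle D\bar y,Dp\rangle$. Since $Dp\in W^{2,1}_8$ is an admissible test function in \eqref{E1.1}, $\Phi$ is absolutely continuous and
\[
\Phi'=\langle D\bar u,Dp\rangle+\langle D\bar y,Dg\rangle-\langle Da(\bar y),Dp\rangle.
\]
The first term is nonnegative by \eqref{E2.8}, because $\gamma$ does not depend on time. Moreover,
\[
Dg=D\bar y+p\,Da'(\bar y)+a'(\bar y(\cdot+\tau))Dp-Dy_d.
\]
On $O^+\cup O^-$, \eqref{E4.4} gives
\[
D\bar y\,\big(D\bar y+p\,Da'(\bar y)\big)\ge\tfrac\lambda2(D\bar y)^2.
\]
On the rest of $\Omega$, \eqref{E4.3} shows that $\bar y$ is bounded and has a square integrable time derivative on $I_3$. There both sides of the last inequality have integrals of size $O(\tau^2)$.

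The remaining integrands in $\Phi'$ are bounded by
\[
C|D\bar y|\big(\tau+(1+|\bar y|+|\bar y(\cdot+\tau)|)^{\nu+1}|Dp|\big).
\]
The factor in parentheses is $O(\tau)$ in $L^2$, since $\partial_tp\in L^8(Q)$ and $\bar y\in L^q(Q)$ for all $q<\infty$.

Take $\eta\in C_c^\infty(t_0-3\delta,t_0+3\delta)$ equal to $1$ on $I_2$. We integrate $\eta^2\Phi'$ by parts and find
\begin{equation}\label{E4.5}
\tfrac\lambda2\|\eta D\bar y\|^2_{L^2}\le C\tau^2+C\tau\|\eta D\bar y\|_{L^2}-\eta(0)^2\Phi(0).
\end{equation}
If $t_0>0$, then $\eta(0)=0$ and the lemma follows.

If $t_0=0$, it remains to prove $\Phi(0)\ge-C\tau^2$. By Theorem \ref{T2.2} and interpolation, $g$ is H\"older continuous in time with values in $L^2(\Omega)$. Since $S$ is analytic and $p(T)=0$, the function $p$ is Lipschitz with values in $L^2(\Omega)$. Now
\[
D\bar y(0)=\int_0^\tau S(\tau-s)\big[\bar u(s)-a(\bar y(s))+\Delta y_0\big]\dd s,
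\]
and therefore
\begin{equation}\label{E4.6}
\Phi(0)\ge\int_0^\tau\big[\langle\bar u(s),S(\tau-s)p(\tau)\rangle-\gamma m(0)\big]\dd s-C\tau^2.
\end{equation}
By \eqref{E4.3} and $a'\ge-\Lambda$, we have $\pm g\ge-C$ on $O^\pm\times I_3$. For $x\in F^\pm$, the kernel of $S(\sigma)$ is uniformly bounded outside $O^\pm$. Also, $g\in L^\infty(0,T;L^1(\Omega))$. Hence $\pm S(\sigma)g(s)\ge-C$ on $F^\pm$ for $s\in I_3$ and $\sigma>0$. Duhamel's formula for \eqref{E2.9} then gives
\[
\pm S(s'-s)p(s')\ge\pm p(s)-C\tau\quad\text{on }F^\pm,\qquad0\le s\le s'\le\tau.
\]
With $s'=\tau$ we get $\langle\bar u(s),S(\tau-s)p(\tau)\rangle\ge\gamma m(s)-C\tau$. With $s=0$, at a point of $Z(0)$, we get $m(s')\ge m(0)-C\tau$. Inserting both estimates in \eqref{E4.6} proves the claim.
\end{proof}

By \eqref{E4.3} and Lemma \ref{L4.2},
\begin{equation}\label{E4.7}
\partial_tv^\pm\in L^2(\R^2\times(t_0-2\delta,t_0+2\delta)).
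\end{equation}
For $t_0=0$ we use here that $v^\pm$ is continuous in $L^2(\R^2)$ and vanishes for $t\le0$.

The next lemma shows that, for such a potential, the oscillations at the different scales around a point are square summable. To simplify the notation, the point is translated to the origin $X=(0,0)$. We denote by $\|\cdot\|_{q,\sigma}$ the $L^q$ norm for the probability measure $K_\sigma\dd x$.

\begin{lemma}\label{L4.3}
Let $v$ be a translate of a potential as in Lemma \ref{L2.1}. Assume that $E=\|\partial_tv\|_{L^2(\R^2\times(-4\rho_0^2,\rho_0^2))}$ is finite. Put
\[
Y(\sigma)=\langle K_\sigma,v(\sigma)\rangle,\qquad o(\sigma)=\|v(\sigma)-Y(\sigma)\|_{4,\sigma}.
\]
Then, for $r=2^{-k}\rho_0$ with $k\ge1$ and an absolute constant $C$,
\[
\int_{r^2}^{\rho_0^2}o(\sigma)^2\frac{\dd\sigma}\sigma\le C\big(\gamma^2+E^2+\gamma v_r(X)\big).
\]
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $\rho_j=2^{-j}\rho_0$, $T_j=(-\rho_j^2,\rho_j^2)$ and $V_j=B_{\rho_j}\times T_j$. With $\mu$ the source of $v$, set
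\[
b_j^2=\rho_j^{-2}\int_{T_j}\big(\mu(s)(B_{\rho_j})\big)^2\dd s\le2\gamma^2.
\]
We first claim that
\begin{equation}\label{E4.8}
\Big(\int_{\rho_{j+1}^2}^{\rho_j^2}o(\sigma)^2\frac{\dd\sigma}\sigma\Big)^{1/2}\le C\sum_{i\le j}2^{i-j}b_i.
\end{equation}
Write $v=\sum_{i\le j-2}w_i$. Here $w_{j-2}$ is the potential of the restriction of $\mu$ to $V_{j-2}$, and for $i<j-2$ the function $w_i$ is the potential of the restriction to $V_i\setminus V_{i+1}$. Young's inequality in time and $\|K_\sigma\|_{L^4}\le\sigma^{-3/4}$ give
\[
\|w_i\|_{L^2(T_i;L^4(\R^2))}\le C\rho_i^{3/2}b_i.
\]
Since $K_\sigma\le1/\sigma$, the contribution of $w_{j-2}$ to \eqref{E4.8} is at most $Cb_{j-2}$.

For $i<j-2$, the source of $w_i$ has total mass at most $C\rho_i^2b_i$. Its parabolic distance from $V_{i+2}$ is at least $c\rho_i$. Hence $w_i+\rho_i|\nabla w_i|\le Cb_i$ on $V_{i+2}$. For $\rho_{j+1}^2<\sigma<\rho_j^2$ we split the Gaussian integral at $|x|=\rho_{i+2}$ and obtain
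\[
\|w_i(\sigma)-w_i(0,\sigma)\|_{4,\sigma}\le C2^{i-j}b_i+Ce^{-c4^{j-i}}\rho_j^{-1/2}\|w_i(\sigma)\|_{L^4}.
\]
Thus $w_i$ contributes at most $C2^{i-j}b_i$, and \eqref{E4.8} is proved.

Next we estimate $b_j$ for $j\ge0$. Let $\zeta$ be smooth with $\chi_{B_1}\le\zeta\le\chi_{B_2}$, and put $\zeta_j=\zeta(\cdot/\rho_j)$. Define
\[
\ell_j(s)=\rho_j^{-1}\int_{B_{2\rho_j}}|\partial_tv(s)|\dd x,\qquad\varepsilon_j^2=\int_{-4\rho_j^2}^{\rho_j^2}\ell_j(s)^2\dd s.
\]
The Cauchy--Schwarz inequality on annuli gives
\[
\ell_j(s)\le C\sum_{i\ge j}2^{j-i}\|\partial_tv(s)\|_{L^2(B_{2\rho_i}\setminus B_{\rho_i})}.
\]
Hence $\sum_{j\ge0}\varepsilon_j^2\le CE^2$. The heat equation yields
\[
\langle\mu(s),\zeta_j\rangle=\langle\partial_tv(s),\zeta_j\rangle-\langle v(s),\Delta\zeta_j\rangle.
\]
On $(-4\rho_j^2,\rho_j^2)$, the first term on the right has quadratic mean at most $C\varepsilon_j$, and the second has oscillation at most $C\varepsilon_j$. Therefore $b_j\le C(f_j+\varepsilon_j)$, where $f_j\in[0,\gamma]$ is the mean of $\langle\mu(s),\zeta_j\rangle$ over $(-4\rho_j^2,-\rho_j^2)$.

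Since $K_\sigma\ge c\rho_j^{-2}\zeta_j$ for $\rho_j^2<\sigma<4\rho_j^2$, we have $\sum_{j=0}^kf_j\le Cv_r(X)$. It follows that
\[
\sum_{j=0}^kb_j^2\le C\big(\gamma v_r(X)+E^2\big).
\]
We conclude by squaring \eqref{E4.8} and summing over $0\le j<k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4.1}]
By \eqref{E4.3} and the sign symmetry, the boundedness of $\bar y$ reduces to that of $v=v^+$. Fix $\rho_0$ with $4\rho_0^2=\delta$, and let
\[
\mathcal C=\{(x,t):t\in\bar I_1,\ p(x,t)=m(t)\}.
\]
Take $X\in\mathcal C$ and $r=2^{-k}\rho_0$ with $k\ge1$, and set $M=v_r(X)$. In Steps I--III we prove $M\le C$. All constants are independent of $X$ and $r$. We translate $X$ to the origin.

\emph{Step I - Freezing the coefficients.} Let $B_i$ be a disc that contains the spatial component of $X$. The function $\tilde y=\bar y-v$ is parabolically Lipschitz on $O^+\times I_3$. Define
\[
N(s)=\int_0^s\big(1+p(X)a''(\tilde y(X)+s')\big)^+\dd s'.
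\]
From \eqref{E4.1}, $a'\ge-\Lambda$ and $p(X)\ge m(t_0)/2$ we infer
\begin{equation}\label{E4.9}
N'\ge0,\quad N'(s)+|N''(s)|\le C(1+|s|)^\nu,\quad N(s)\ge cs^{\nu+1}-C\ \text{ for }s\ge0.
\end{equation}
By \eqref{E4.4}, the function $s+p(X)a'(s)-N(s-\tilde y(X))$ is constant on $R_i$. Evaluation at a fixed point of $R_i$ shows that this constant is bounded independently of $X$.

Let $P=\chi p$, where $\chi\in C_c^\infty(O^+)$, $0\le\chi\le1$, and $\chi=1$ near $F^+$. By \eqref{E2.9}, on $\R^2\times(0,\rho_0^2)$ we have
\[
\partial_tP+\Delta P=c_X+N(v)+e,\qquad|e(x,\sigma)|\le C(|x|+\sqrt\sigma)(1+v)^{\nu+1},
\]
with a bounded constant $c_X$. Near $x=0$ the estimate for $e$ follows from the Lipschitz continuity of $\tilde y$, $p$ and $y_d$. Elsewhere it follows from the growth of $a'$ and $N$.

The function $P(\cdot,0)$ is maximal at the origin. Therefore $(K_{r^2}*P(0))(0)\le P(0,0)$. With $H_\sigma=r^{-2}(K_{\sigma+r^2}-K_\sigma)$, Duhamel's formula turns this into
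\begin{equation}\label{E4.10}
\int_0^{\rho_0^2}\langle H_\sigma,N(v(\sigma))+e(\sigma)\rangle\dd\sigma\ge\langle H_{\rho_0^2},P(\rho_0^2)\rangle\ge-C.
\end{equation}
The kernels $H_\sigma$ and $\partial_\sigma K_\sigma$ have integral zero. They satisfy
\begin{equation}\label{E4.11}
\begin{aligned}
&|H_\sigma|\le r^{-2}(K_\sigma+K_{\sigma+r^2})&&\text{if }\sigma\le r^2,\\
&|H_\sigma|\le C\sigma^{-1}K_{4\sigma},\quad|H_\sigma-\partial_\sigma K_\sigma|\le Cr^2\sigma^{-2}K_{4\sigma}&&\text{if }\sigma\ge r^2.
\end{aligned}
\end{equation}
H\"older's inequality and \eqref{E2.3} give $\langle K_{\sigma'},|e(\sigma)|\rangle\le C(\sigma')^{1/4}$ for $\sigma\le\sigma'\le4\rho_0^2$. So the contribution of $e$ to \eqref{E4.10} is bounded.

\emph{Step II - Removing the scales below $r$.} Let $r\le\rho\le\rho_0$, $0\le\sigma\le\rho^2$ and $0<\sigma'\le4\rho^2$. Lemma \ref{L2.1} implies
\begin{equation}\label{E4.12}
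\|v(\sigma)-v_\rho(X)\|_{q,\sigma'}\le C_q(\rho^2/\sigma')^{1/q},\qquad0\le v_\rho(X)\le M.
\end{equation}
Taking $q=2\nu+2$ and using \eqref{E4.9}, we get
\begin{equation}\label{E4.13}
\langle K_{\sigma'},|N(v(\sigma))-N(v_\rho(X))|\rangle\le C(1+M)^\nu(\rho^2/\sigma')^{1/2}.
\end{equation}
We use this with $\rho=\max\{r,\sqrt\sigma\}$. Together with \eqref{E4.10} and \eqref{E4.11}, it yields
\[
\int_{r^2}^{\rho_0^2}\langle\partial_\sigma K_\sigma,N(v(\sigma))\rangle\dd\sigma\ge-C(1+M)^\nu.
\]
By \eqref{E4.7} we can integrate by parts in $\sigma$. The boundary term at $\rho_0^2$ is bounded. By \eqref{E4.13}, the term $\langle K_{r^2},N(v(r^2))\rangle$ differs from $N(M)$ by at most $C(1+M)^\nu$. Hence
\begin{equation}\label{E4.14}
N(M)+\int_{r^2}^{\rho_0^2}\langle K_\sigma,N'(v)\partial_tv\rangle\dd\sigma\le C(1+M)^\nu.
\end{equation}

\emph{Step III - The integral cancels at most half of $N(M)$.} Let $Y$ and $o$ be as in Lemma \ref{L4.3}. Since $\partial_\sigma K_\sigma=\Delta K_\sigma$ and $\Delta v=\partial_tv-\bar u^+$, we have
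\[
Y'=2\langle K_\sigma,\partial_tv\rangle-\langle\bar u^+,K_\sigma\rangle\le2\langle K_\sigma,\partial_tv\rangle.
\]
We multiply by $N'(Y)\ge0$ and integrate. We have $N(Y)\ge0$, and $Y(r^2)\le M+C$ by \eqref{E4.12}. Therefore
\[
\int_{r^2}^{\rho_0^2}N'(Y)\langle K_\sigma,\partial_tv\rangle\dd\sigma\ge-\tfrac12N(Y(r^2))\ge-\tfrac12N(M)-C(1+M)^\nu.
\]
By \eqref{E4.9} and \eqref{E4.12}, for $\sigma\ge r^2$,
\[
\|N'(v(\sigma))-N'(Y(\sigma))\|_{2,\sigma}\le C(1+M)^\nu o(\sigma).
\]
Also, $\|\partial_tv(\sigma)\|_{2,\sigma}\le\sigma^{-1/2}\|\partial_tv(\sigma)\|_{L^2(\R^2)}$. Thus Lemma \ref{L4.3} and \eqref{E4.7} give
\[
\int_{r^2}^{\rho_0^2}|\langle K_\sigma,(N'(v)-N'(Y))\partial_tv\rangle|\dd\sigma\le C(1+M)^{\nu+1/2}.
\]
Now \eqref{E4.14} becomes
\[
\tfrac12N(M)\le C(1+M)^{\nu+1/2}.
\]
By \eqref{E4.9}, this implies $M\le C$. Letting $r\to0$, we conclude that $v\le C$ on $\mathcal C$.

\emph{Step IV - Conclusion.} We return to the original coordinates. Let $X'=(x',t')\notin\mathcal C$ with $|t'-t_0|\le\delta/2$. Let $\rho$ be the minimum of $\rho_0$ and the parabolic distance from $X'$ to the compact set $\mathcal C$. The source of $v$ vanishes on $B_\rho(x')\times(t'-\rho^2,t')$. Hence
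\[
v(X')\le v_\rho(X')+\gamma\int_0^{\rho^2}\frac{e^{-\rho^2/4\sigma}}{4\pi\sigma}\dd\sigma\le v_\rho(X')+C\gamma.
\]
If $\rho=\rho_0$, then $v_\rho\le\gamma T/\rho_0^2$. Otherwise, \eqref{E2.4} gives $v_\rho(X')\le v(X)+C\gamma$ for a nearest point $X\in\mathcal C$. So $v$ is bounded for $|t-t_0|\le\delta/2$, and therefore so is $\bar y$.

For almost every such $t$, $-\Delta\bar y(t)=\bar u(t)-\partial_t\bar y(t)-a(\bar y(t))$ is a finite measure. The standard inequality $\|\nabla\bar y(t)\|^2_{L^2}\le\|\bar y(t)\|_\infty\|\Delta\bar y(t)\|_{M(\Omega)}$ and Lemma \ref{L4.2} show that $\bar y\in H^1$. The state equation then gives $\bar u\in L^2(I;H^{-1}(\Omega))$. Measures in $H^{-1}(\Omega)$ do not charge points, since points have zero capacity in the plane.
\end{proof}

\section{Unbounded states when the Legendre condition fails}\label{S5}

The hypotheses of the next theorem involve only the uncontrolled system. Condition \eqref{E4.1} is not needed.

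\begin{theorem}\label{T5.1}
Assume \eqref{E2.1} and \eqref{E2.2}. Suppose that $|\varphi^0(\cdot,0)|$ attains its maximum at exactly one point $x_0$, that $D^2\varphi^0(x_0,0)$ is nonsingular, and that
\begin{equation}\label{E5.1}
\theta:=1-a''(y_0(x_0))\varphi^0(x_0,0)<0.
\end{equation}
Then there is $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$ and every stationary control $\bar u$, there are a point $x_*\in\Omega$ and a constant $C$ such that, for all small $t>0$,
\begin{align}
&\supp\bar u(s)\subset\{x:|x-x_*|\le C\sqrt t/|\log t|\}\quad\text{for a.a. }s\in(0,t),\label{E5.2}\\
&\|\bar y(t)\|_{L^\infty(\Omega)}\ge\frac\gamma{2\pi}\log|\log t|-C.\label{E5.3}
\end{align}
In particular, no local or global minimizer of {\rm(P)} has a bounded state.
\end{theorem}

The proof is an induction over scales. A control that is concentrated at the scales larger than $r$ makes the maximum of $p$ sharper, because $\theta<0$. The sharper maximum in turn concentrates the control at the next scale.

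\begin{proof}
By the sign symmetry we may assume that $p^0=-\varphi^0$ is positive at $(x_0,0)$. Let $g^0$ be the function $g$ of \eqref{E2.9} for the zero control. It is H\"older continuous. The equation for $p^0$ runs backward in time, so the interior Schauder estimates hold down to $t=0$. Thus $p^0$ is of class $C^{5/2,5/4}$ near $(x_0,0)$. There we have, for some $\lambda>0$,
\[
D^2p^0\le-2\lambda I,\qquad|\nabla p^0(x,t)-\nabla p^0(x,0)|\le Ct^{3/4}.
\]
We will fix first a small $\delta>0$, and then $\gamma_0\le\delta$ depending on $\delta$. In Steps I--III, the constants $C,c,c_1$ do not depend on $\delta$, $\gamma$, $\bar u$ or the scale $r$.

\emph{Step I - Localization.} The maximum points of $|p^0(s)|$ tend to $x_0$ as $s\to0$. They are critical points, so they lie within $Cs^{3/4}$ of $x_0$. For small $\delta$ they therefore belong to $B_{\delta/16}(x_0)$ whenever $s\le\delta^2$.

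By \eqref{E2.7}, for small $\gamma$ we also have $Z(s)\subset B_{\delta/16}(x_0)$ and $p>0$ on $Z(s)$ for $s\le\delta^2$. Hence $\bar u(s)$ is a nonnegative measure of mass $\gamma$ for a.a. $s\le\delta^2$. Fix $x_*\in Z(0)$ and define the nondecreasing function
\[
d(t)=\sup\{|x-x_*|:x\in Z(s),\ 0\le s\le t\}.
\]
Then $d(\delta^2)\le\delta/8$.

\emph{Step II - Decomposition of the adjoint state.} By Lemma \ref{L2.4}, $\bar y=\hat y+v$ on $\Omega\times(0,\delta^2)$, where $v$ is the potential of $\bar u\chi_{(0,\delta^2)}$. Put
\[
h=v+\big(a'(\hat y+v)-a'(\hat y)\big)p\ \text{ in }\Omega,\qquad h=0\ \text{ in }\R^2\setminus\Omega.
\]
For small $\gamma$ we have $|\hat y-y^0|+|p-p^0|\le\delta$. Taylor's formula then gives, on $\R^2\times(0,\delta^2)$,
\[
|h|\le Cve^{\beta v},\qquad|h-\theta v|\le C(|x-x_0|+\delta)v+Cv^2e^{\beta v}.
\]
By Step I, $\int_{\R^2}|x-x_0|v(x,s)\dd x\le C\delta\gamma s$. We expand the exponentials and use \eqref{E2.3} to obtain
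\begin{equation}\label{E5.4}
\|h(s)\|_{L^4}\le C\gamma s^{1/4},\quad\|h(s)\|_{L^1}\le C\gamma s,\quad\|h(s)-\theta v(s)\|_{L^1}\le C\delta\gamma s.
\end{equation}
Define $\Psi$ on $\Omega\times[0,\delta^2]$ by
\[
p(t)=\Psi(t)-\int_t^{\delta^2}K_{s-t}*h(s)\dd s.
\]
Then
\[
(\partial_t+\Delta)(\Psi-p^0)=g-g^0-h=\hat y-y^0+a'(\hat y)p-a'(y^0)p^0.
\]
For fixed $\delta$, the right hand side is $O(\gamma)$ in $C^{1/2,1/4}$, by \eqref{E2.7} and Lemma \ref{L2.4}. Also, $\Psi-p^0$ is uniformly $O(\gamma)$ by \eqref{E2.7} and \eqref{E5.4}. For small $\gamma$, the Schauder estimates therefore give
\begin{equation}\label{E5.5}
D^2\Psi\le-\lambda I,\qquad|\nabla\Psi(x,t)-\nabla\Psi(x,0)|\le Ct^{3/4}
\end{equation}
on $B_\delta(x_0)\times[0,\delta^2/2]$.

\emph{Step III - Induction over scales.} For $0<r\le\delta/2$, consider the statement
\[
(\mathrm H_r)\qquad d(s)\le\sqrt s/4\quad\forall s\in[r^2,\delta^2].
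\]
It holds for $r=\delta/2$ by Step I. Assume $(\mathrm H_r)$. For $0\le t\le r^2$ put
\[
P(t)=\Psi(t)-\int_{2r^2}^{\delta^2}K_{s-t}*h(s)\dd s.
\]
We have $\|\nabla K_\sigma\|_{L^{4/3}}\le C\sigma^{-3/4}$ and $|\partial_\sigma\nabla K_\sigma|\le C\sigma^{-5/2}$. With \eqref{E5.4} and \eqref{E5.5}, these bounds give
\begin{equation}\label{E5.6}
|\nabla p-\nabla P|\le C\gamma r,\qquad|\nabla P(x_*,t)-\nabla P(x_*,0)|\le C(\gamma+\sqrt r)r.
\end{equation}

Next we estimate $D^2P$ at a point $x$ with $|x-x_*|\le r/4$. For $2r^2\le s\le\delta^2$, the semigroup property gives
\[
K_{s-t}*v(s)=\int_0^sK_{2s-t-s'}*\bar u(s')\dd s'.
\]
Here $\sigma=2s-t-s'$ lies in $[s/2,2s]$. By $(\mathrm H_r)$, every $\xi\in\supp\bar u(s')$ satisfies $|x-\xi|\le r/4+d(s)\le\sqrt s/2$. So $z=x-\xi$ satisfies $|z|^2\le\sigma$, and
\[
D^2K_\sigma(z)=K_\sigma(z)\Big(\frac{z\otimes z}{4\sigma^2}-\frac I{2\sigma}\Big)\le-\frac c{s^2}I.
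\]
Since $\bar u(s')$ is nonnegative and has mass exactly $\gamma$, it follows that
\[
D^2(K_{s-t}*v(s))(x)\le-\frac{c\gamma}sI.
\]
Now we use $\theta<0$, the last estimate in \eqref{E5.4}, and $|D^2K_{s-t}|\le Cs^{-2}$. For small $\delta$ they yield
\[
-D^2(K_{s-t}*h(s))(x)\le(-c|\theta|+C\delta)\frac\gamma sI\le-\frac{c_1\gamma}sI
\]
with $c_1>0$. We integrate in $s$ and use \eqref{E5.5}:
\begin{equation}\label{E5.7}
D^2P(x,t)\le-\lambda_rI,\qquad\lambda_r=\lambda+c_1\gamma\log\frac{\delta^2}{2r^2}.
\end{equation}

Let $t\le r^2$ and $x\in Z(t)$. Then $|x-x_*|\le d(r^2)\le r/4$, and $\nabla p(x,t)=\nabla p(x_*,0)=0$. From \eqref{E5.7} and \eqref{E5.6} we get
\[
\lambda_r|x-x_*|\le|\nabla P(x,t)-\nabla P(x_*,t)|\le C(\gamma+\sqrt r)r.
\]
We have shown that $(\mathrm H_r)$ implies
\begin{equation}\label{E5.8}
d(r^2)\le\frac{C(\gamma+\sqrt r)}{\lambda_r}\,r.
\end{equation}
Since $\lambda_r\ge\lambda$ and $\gamma,r\le\delta$, the right hand side is at most $r/8$ if $\delta$ is small. As $d$ is nondecreasing, $(\mathrm H_{r/2})$ follows. By induction, $(\mathrm H_r)$ and \eqref{E5.8} hold for all $r\in(0,\delta/2]$.

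\emph{Step IV - Conclusion.} For small $t$, \eqref{E5.8} with $r=\sqrt t$ gives
\[
d(t)\le\varrho:=C\sqrt t/|\log t|.
\]
This is \eqref{E5.2}. If $|x-x_*|\le\varrho$, then
\[
v(x,t)\ge\gamma\int_{\varrho^2}^t\frac{e^{-\varrho^2/\sigma}}{4\pi\sigma}\dd\sigma\ge\frac\gamma{4\pi}\Big(\log\frac t{\varrho^2}-1\Big).
\]
Since $\hat y$ is bounded, \eqref{E5.3} follows.
\end{proof}

\section{Vanishing Tikhonov parameter and the Schl\"ogl equation}\label{S6}

For $\kappa>0$, let $u_\kappa$ be a global minimizer of $J(u)+\frac\kappa2\|u\|^2_{L^2(Q)}$ on $\uad\cap L^\infty(Q)$. Such a minimizer exists, and its state $y_\kappa$ is bounded \cite[Theorem 3.1]{CK22}.

\begin{corollary}\label{C6.1}
Under the assumptions of Theorem \ref{T5.1}, let $\gamma<\gamma_0$. Then $\|y_\kappa\|_{L^\infty(Q)}\to\infty$ as $\kappa\to0$.
\end{corollary}

\begin{proof}
For every bounded admissible $u$ we have $J(u_\kappa)\le J(u)+\frac\kappa2\|u\|^2_{L^2(Q)}$. By Theorem \ref{T2.2}, every weak$^*$ limit point of $u_\kappa$ as $\kappa\to0$ solves (P), and the corresponding states converge in $L^2(Q)$. If $y_\kappa$ were bounded in $L^\infty(Q)$ along a sequence $\kappa\to0$, then (P) would have a solution with a bounded state. This contradicts Theorem \ref{T5.1}.
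\end{proof}

We close with an example in which the two semilinear theorems meet at a single threshold. Let $\Omega$ be the unit disc, $A=-\Delta$ and $y_0=0$. Let $y_d$ be a positive constant, and take
\[
a(y)=y^3-by^2+cy,\qquad b>0,\quad c\in\R.
\]
For $b^2\ge4c$ this is the Schl\"ogl nonlinearity, and for $b^2\le3c$ it is monotone. Define
\[
\omega(t)=\int_0^{T-t}e^{-cs}S(s)1\dd s,\qquad y_*=\frac1{2b\,\omega(0,0)}.
\]

\begin{theorem}\label{T6.2}
In this setting the following statements hold.

(i) If $y_d>y_*$ and $\gamma$ is small enough, then every stationary control satisfies $\|\bar y(t)\|_{L^\infty(\Omega)}\to\infty$ as $t\searrow0$.

(ii) If $0<y_d<y_*$, $T'<T$, and $\gamma$ is small enough depending on $y_d$ and $T'$, then every stationary control satisfies $\bar y\in L^\infty(\Omega\times(0,T'))\cap H^1(\Omega\times(0,T'))$.
\end{theorem}

\begin{proof}
We have $y^0=0$ and $p^0=y_d\,\omega$. For $x\in\Omega$, the function $s\mapsto(S(s)1)(x)$ is nonincreasing and is not constant on $[0,T]$. Hence
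\[
\Delta\omega(\cdot,0)=\int_0^Te^{-cs}\partial_sS(s)1\dd s<0\quad\text{in }\Omega.
\]
Since $\omega(\cdot,0)$ is radial, the origin is its only maximum point, and the Hessian there is negative definite. The number $\theta$ in \eqref{E5.1} equals $1-y_d/y_*$. So (i) follows from Theorem \ref{T5.1}.

To prove (ii), fix $T''\in(T',T)$. We have $0\le\omega\le\omega(0,0)$, and $\omega(0,t)$ is bounded away from zero on $[0,T'']$. For small $\gamma$, \eqref{E2.7} shows that $m(t)>0$ and that $p>0$ on $Z(t)$ for all $t\le T''$. Thus $\bar u\ge0$ on $(0,T'')$, and $\bar y\ge0$ there by Theorem \ref{T2.2}. On the set $\{p>0,\ t<T''\}$ we get
\[
1-a''(\bar y)\bar\varphi=1+(6\bar y-2b)p\ge1-y_d/y_*-C\gamma.
\]
The right hand side is positive for small $\gamma$. Therefore Theorem \ref{T4.1} applies at every $t_0\in[0,T']$, and (ii) follows by compactness.
\end{proof}

\begin{remark}
The proof of (i) also applies to $a(y)=e^y-1$. In this case $\omega$ is defined with $c=1$, and $\theta=1+y_d\,\omega(0,0)$. Hence, for every constant target $y_d<-1/\omega(0,0)$ and all small $\gamma$, all optimal states are unbounded. By \cite[Theorem 3]{PW}, the elliptic problem studied there has bounded optimal states for the same nonlinearity and target. By Theorem \ref{T3.2}, so does {\rm(P)} with the same data and $a=0$.
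\end{remark}

\end{document}
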